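\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\law}{\mathcal L}
\newcommand{\risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\polylog}{polylog}

\title{Diffusion Models with Heavy-Tailed Targets:\\ A Second-Moment Proof of the Score Estimation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Yu showed that a thresholded Gaussian kernel estimator learns the score of a heavy-tailed target at a nearly minimax rate. Their analysis combines Bernstein's inequality, a partition of space by density level, higher moments of the score, and tail bounds for the diffused density. We give a one-page proof, for the same estimator, that needs none of these. The error times the true density is a sum of three terms, each with second moment bounded by a multiple of that density. This gives a risk bound valid at every point and for every target. Integrating it over a ball yields the rates for both polynomial and exponential tails, with no smoothness assumption. We also derive the sampling guarantees and give a short proof of the matching lower bounds.
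\end{abstract}

\section{Introduction}

A score-based diffusion model adds Gaussian noise to data and generates new samples by reversing this process~\cite{Song}. The reverse drift is the score $s_t=\nabla\log p_t$ of the noisy data density, and it has to be learned from $n$ observations. The accuracy of the sampler is governed by the error of the learned score in $L^2(p_t)$.

For sub-Gaussian targets, kernel estimators achieve nearly optimal rates~\cite{WWY,ZYLL,CL}. Yu and Yu~\cite{YY} extended this theory to heavy tails. Their main theorem states that if the target density on $\R^d$ decays like $\|x\|^{-(d+\gamma+1)}$, then the thresholded score of the Gaussian kernel density estimator $\hat p_t$ has mean squared error at most of order
\[
\polylog(n)\,n^{-\frac{\gamma+1}{d+\gamma+1}}\,t^{-1-\frac d2\frac{\gamma+1}{d+\gamma+1}}.
\]
The difficulty is the random denominator in $\nabla\hat p_t/\hat p_t$. Following~\cite{ZYLL}, they show that $\hat p_t$ is comparable to $p_t$ with high probability where $p_t$ is large. The high-density region, the low-density region and the failure event then need separate estimates, and the geometric estimates are redone for each type of tail. This leads to the following question.
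\begin{center}
\emph{Can the rate be proved without showing that $\hat p_t$ is ever comparable to $p_t$?}
\end{center}
We show that it can. Our contributions are as follows.
\begin{itemize}
\item For the estimator $\hat s_t$ of~\cite{YY}, with threshold $\rho_n$, we prove that
\[
p_t(x)\,\E\|\hat s_t(x)-s_t(x)\|^2\leqslant \frac{15\rho_n\log n}{t}
\]
for every target, every $t>0$ and every $x$ (Proposition~\ref{prop:key}). The proof consists of Jensen's inequality, an algebraic identity and the variance of a sample mean.
\item The main theorem of~\cite{YY} and its exponential counterpart follow by choosing a radius (Theorems~\ref{thm:poly} and~\ref{thm:exp}). The entire argument is in Appendices~\ref{app:key} and~\ref{app:rates}, and it invokes no result from the literature on score estimation.
\item We derive the sampling guarantees (Theorems~\ref{thm:polysample} and~\ref{thm:expsample}) and prove both lower bounds with one construction (Theorem~\ref{thm:lower}). This removes a factor $n^{-\delta}$ from the polynomial lower bound. We also observe that the polynomial sampling rate of~\cite{YY}, whose optimality was left open there, is not minimax optimal.
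\end{itemize}

\subsection{More Related Work}

\textbf{Other Routes to Score Bounds.}
Wibisono, Wu and Yang~\cite{WWY} pass through Hellinger distance, using the empirical Bayes regret inequality of~\cite{JZ,SG}. Cai and Li~\cite{CL} use the same kernel and threshold as we do, with a smooth cutoff, for sub-Gaussian targets. Luo, Chada, Zhang and Yu~\cite{LCZY} bound the time-integrated error of another estimator, for compactly supported targets, through a de Bruijn identity. Liu~\cite{Liu} determines minimax rates up to constants under moment constraints, even from noisy observations. These rates are sharper than ours in their logarithmic factors. They are attained by a different estimator, built from local polynomial fits and analyzed with a weighted interpolation inequality.

\medskip\noindent\textbf{Origins of the Ingredients.}
Dividing by the true normalizing constant in place of the empirical one is standard for self-normalized importance sampling of bounded functions~\cite[Theorem~2.1]{APSS}. The logarithmic bound~\eqref{eq:jensen} on the score of a Gaussian mixture is known from empirical Bayes~\cite{JZ,SG}; see also~\cite[Lemma~39]{GLP}. Tweedie's formula is used to control the error outside a ball in~\cite{WWY,Liu}. Our contribution is to combine the first two ideas: applied to the \emph{empirical} mixture, the logarithmic bound supplies the boundedness that the importance sampling argument needs, and it also controls the thresholding error. The passage from scores to sampling follows~\cite{CCL,ZYLL,YY}. That the unthresholded empirical score generates a kernel density estimator is pointed out in~\cite{LCL}.

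\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, $\law(X)$ for the law of $X$, and $\mathcal F[f](\omega)=\int f(x)e^{-i\langle\omega,x\rangle}\rmd x$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and on the constants in the hypotheses. Throughout, $n\geqslant3$ and
\[
\ell=\log n,\qquad q=\gamma+1,\qquad \kappa=\frac{q}{d+q}.
\]
A fixed power of $\ell$ is denoted by $\polylog(n)$.

\section{Preliminaries}

We work with the model, assumptions and estimator of~\cite{YY}.

\subsection{Score-Based Diffusion Models}

The forward process $(X_t)$ is a Brownian motion started at $X_0\sim p_0$. At a fixed time, $X_t=X_0+\sqrt t\,Z$ with $Z\sim\mathcal N(0,I_d)$ independent of $X_0$, and $X_t$ has density $p_t=p_0*\varphi_t$. Differentiating this convolution gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
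\sqrt t\,s_t(X_t)=-\E[Z\mid X_t].
\end{equation}
Given an estimated score $\hat s$, the sampler runs
\begin{equation}\label{eq:sde}
\rmd\hat Y_u=\hat s_{T-u}(\hat Y_u)\,\rmd u+\rmd W_u,\qquad \hat Y_0\sim\mathcal N(0,TI_d),
\end{equation}
where $W$ is a Brownian motion, and returns $\hat Y_{T-t_0}$. The law of this output is always taken conditionally on the data.

\subsection{Tail and Regularity Conditions}

Fix $\gamma>0$ and $\beta>0$.

\begin{assumption}[Exponential tails]\label{a:exp}
$p_0(x)\leqslant C_1\exp(-c_1\|x\|^\gamma)$ for all $x$, where $c_1,C_1>0$.
\end{assumption}
\begin{assumption}[Polynomial tails]\label{a:poly}
$p_0(x)\leqslant C_2(1+\|x\|^2)^{-(d+\gamma+1)/2}$ for all $x$.
\end{assumption}
\begin{assumption}[Sobolev regularity]\label{a:sob}
$|p_0|_\beta\leqslant L$, where $|f|_\beta^2=(2\pi)^{-d}\int\|\omega\|^{2\beta}|\mathcal F[f](\omega)|^2\rmd\omega$.
\end{assumption}

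Assumption~\ref{a:sob} is the form of the Sobolev condition used in the proofs of~\cite{YY}. For integer $\beta$ it agrees with their multi-index definition up to the value of $L$. Our upper bounds use Assumptions~\ref{a:exp} and~\ref{a:poly} only through their respective consequences
\begin{equation}\label{eq:tails}
\Prob(\|X_0\|>R)\lesssim e^{-c_1R^\gamma/2}
\qquad\text{and}\qquad
\Prob(\|X_0\|>R)\lesssim R^{-q},\qquad R>0.
\end{equation}

\subsection{Kernel-Based Score Estimation}

Given independent observations $X^{(1)},\dots,X^{(n)}$ from $p_0$, set
\begin{equation}\label{eq:est}
\hat p_t(x)=\frac1n\sum_{i=1}^n\varphi_t(x-X^{(i)}),\qquad
\hat s_t=\frac{\nabla\hat p_t}{\hat p_t}\one\{\hat p_t\geqslant\rho_n\},\qquad
\rho_n=\frac{\log n}{n(2\pi t)^{d/2}}.
\end{equation}
Note that $\E\hat p_t=p_t$ and $\E\nabla\hat p_t=\nabla p_t$. The risk is
\[
\risk_t=\risk_t(\hat s_t,p_0)=\E\int_{\R^d}\|\hat s_t(x)-s_t(x)\|^2p_t(x)\,\rmd x.
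\]

\section{Main Results: Convergence Analysis}

We state the upper bounds for polynomial tails and then for exponential tails. Section~\ref{sec:sketch} explains the argument, and the appendix contains the proofs.

\subsection{Polynomial Decay}

The first result contains the main theorem of Yu and Yu~\cite[Theorem~1]{YY} and its integrated form~\cite[Theorem~2]{YY}.

\begin{theorem}\label{thm:poly}
Under Assumption~\ref{a:poly}, the estimator~\eqref{eq:est} satisfies, for every $t>0$,
\begin{equation}\label{eq:poly}
\risk_t\lesssim \ell^{1+\kappa}n^{-\kappa}t^{-1-d\kappa/2}+\frac{\ell^{2+d/2}}{nt}.
\end{equation}
In particular, for any fixed $T$, and more generally for $T\lesssim n^{2/q}$,
\begin{equation}\label{eq:main}
\risk_t\lesssim\polylog(n)\,n^{-\frac{\gamma+1}{d+\gamma+1}}\,t^{-1-\frac d2\frac{\gamma+1}{d+\gamma+1}},\qquad 0<t\leqslant T.
\end{equation}
If $0<t_0<T$, $t_0\lesssim1$ and $T$ is at most polynomial in $n$, then $\int_{t_0}^T\risk_t\,\rmd t\lesssim\polylog(n)\,n^{-\kappa}t_0^{-d\kappa/2}$.
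\end{theorem}

The constant in~\eqref{eq:main} cannot be uniform over all horizons $T$. Indeed, fix $n$, substitute $x=\sqrt t\,z$, and let $t\to\infty$. Since $X^{(i)}/\sqrt t\to0$, Fatou's lemma gives
\[
\liminf_{t\to\infty}\,t\risk_t\geqslant\E\bigl[\|Z\|^2\one\{\|Z\|^2>2\log(n/\ell)\}\bigr]>0.
\]
In~\cite{YY} the dependence on the horizon is carried by a constant $C_\gamma(t)$ in the proof. Here it is made explicit by the last term of~\eqref{eq:poly}.

Part (i) of the next theorem is~\cite[Theorem~4]{YY}.

\begin{theorem}\label{thm:polysample}
Let Assumptions~\ref{a:poly} and~\ref{a:sob} hold with $\beta\leqslant2$, and put $D=4\beta(d+q)+d(d+2q)$. Then $\TV(p_0,p_{t_0})\lesssim t_0^{\beta q/(d+2q)}$ for all $t_0>0$, and the following hold.
\begin{enumerate}
\item[(i)] With the estimator~\eqref{eq:est}, $t_0=n^{-2(d+2q)/D}$ and $T=n^{4\beta q/D}$,
\[
\E\TV\bigl(p_0,\law(\hat Y_{T-t_0})\bigr)\lesssim\polylog(n)\,n^{-2\beta q/D}.
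\]
\item[(ii)] With $\nabla\log\hat p_t$ in place of $\hat s_t$, $t_0=n^{-2/(2\beta+d)}$ and $T=n$,
\[
\E\TV\bigl(p_0,\law(\hat Y_{T-t_0})\bigr)\lesssim n^{-2\beta q/(D-2\beta d)}.
\]
\end{enumerate}
\end{theorem}

Part (ii) shows that the rate in (i) is not minimax optimal. We make no optimality claim for (ii).

\subsection{Exponential Decay}

A different choice of radius gives the results corresponding to~\cite[Theorems~5--8]{YY}.

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{a:exp}, the estimator~\eqref{eq:est} satisfies, for every $t>0$,
\begin{equation}\label{eq:exp}
\risk_t\lesssim\frac{\ell^{2+d/\gamma}}{nt^{1+d/2}}+\frac{\ell^{2+d/2}}{nt}.
\end{equation}
Hence $\risk_t\lesssim\polylog(n)\,n^{-1}t^{-1-d/2}$ on $(0,T]$ for any fixed $T$. If $0<t_0<T$, $t_0\lesssim1$ and $T$ is at most polynomial in $n$, then $\int_{t_0}^T\risk_t\,\rmd t\lesssim\polylog(n)\,n^{-1}t_0^{-d/2}$.
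\end{theorem}

\begin{theorem}\label{thm:expsample}
Let Assumptions~\ref{a:exp} and~\ref{a:sob} hold with $\beta\leqslant2$. For $t_0\leqslant1/2$ we have $\TV(p_0,p_{t_0})\lesssim t_0^{\beta/2}(\log(1/t_0))^{d/(2\gamma)}$. With the estimator~\eqref{eq:est}, $t_0=n^{-2/(2\beta+d)}$ and $T=n^{2\beta/(2\beta+d)}$,
\[
\E\TV\bigl(p_0,\law(\hat Y_{T-t_0})\bigr)\lesssim\polylog(n)\,n^{-\beta/(2\beta+d)}.
\]
\end{theorem}

The restriction $\beta\leqslant2$ is not printed in~\cite[Theorem~8]{YY}, but it enters the proof there through their Theorem~7.

\section{Main Results: Minimax Lower Bound for Score Estimation}

Let $\mathcal H$ be the class of densities satisfying Assumption~\ref{a:sob} and one of the two tail assumptions. For small constants this class may be empty. We therefore suppose that it contains a density $g$ satisfying the same assumptions with strictly smaller values of $L$ and of $C_1$ or $C_2$. This holds as soon as those constants are large enough.

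\begin{theorem}\label{thm:lower}
Let $\risk_t^*=\inf_{\tilde s}\sup_{p_0\in\mathcal H}\risk_t(\tilde s,p_0)$, where the infimum is over all estimators.
\begin{enumerate}
\item[(i)] For polynomial tails, $\risk_t^*\gtrsim n^{-\kappa}t^{-1-d\kappa/2}$ whenever $n^{-\frac{2(d+2q)}{d(d+2q)+2\beta(d+q)}}\lesssim t\lesssim1$.
\item[(ii)] For exponential tails, $\risk_t^*\gtrsim n^{-1}t^{-1-d/2}$ whenever $n^{-2/(2\beta+d)}\lesssim t\lesssim1$.
\end{enumerate}
\end{theorem}

These bounds match Theorems~\ref{thm:poly} and~\ref{thm:exp} up to logarithms and correspond to~\cite[Theorems~9 and~10]{YY}. Theorem~9 there is printed with $\kappa$ in place of $d\kappa/2$ in the power of $t$. That form follows from (i) when $d\geqslant2$, and conflicts with the upper bound when $d=1$. The condition $t\lesssim1$ in (ii) is implicit in their construction, which fits cells of width about $\sqrt t$ into a fixed cube.

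As in~\cite{YY}, we place bumps of width $\sqrt t$ in a cube $[R,2R]^d$. We use Assouad's method~\cite{Tsy} in place of Fano's, so that only one bump changes at a time. We also separate the scores by comparing values of the log-densities. As a result, no derivative of the other bumps has to be estimated.

\section{Proof Sketch}\label{sec:sketch}

Theorems~\ref{thm:poly} and~\ref{thm:exp} come from the following statement, which assumes nothing about the target.

\begin{proposition}\label{prop:key}
For every probability measure $p_0$ on $\R^d$ and all $t>0$, $x\in\R^d$ and $R>0$,
\begin{align}
t\,p_t(x)\,\E\|\hat s_t(x)-s_t(x)\|^2&\leqslant15\,\ell\rho_n,\label{eq:point}\\
t\,\risk_t&\lesssim\frac{\ell^2}{n}\Bigl(\frac{R^d}{t^{d/2}}+\ell^{d/2}\Bigr)+\ell\,\Prob(\|X_0\|>R).\label{eq:global}
\end{align}
The implicit constant depends only on $d$.
\end{proposition}

The starting point is the identity
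\begin{equation}\label{eq:identity}
p_t\,(\hat s_t-s_t)=(\nabla\hat p_t-\nabla p_t)-(\hat p_t-p_t)\,\hat s_t-\nabla\hat p_t\,\one\{\hat p_t<\rho_n\}.
\end{equation}
Because $\hat p_t$ is a Gaussian mixture, $\hat s_t$ is bounded and $\nabla\hat p_t$ is small wherever $\hat p_t$ is small. Both facts hold for every realization of the data. Each term on the right of~\eqref{eq:identity} therefore has second moment at most $2\ell\rho_np_t/t$, which gives~\eqref{eq:point}. We obtain~\eqref{eq:global} by integrating over a ball and using~\eqref{eq:tweedie} outside it.

\paragraph{Remark (Comparison with the original proof).}
The proof in~\cite{YY} needs a concentration lemma for $\hat p_t$ and a fourth-moment bound on the event where it fails. It also needs a pointwise tail bound for $p_t$, an imported bound on all moments of the score, and two lemmas that apply H\"older's inequality on the level sets of $p_t$. Of its ingredients we keep only the elementary variance bounds for $\hat p_t$ and $\nabla\hat p_t$.

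\section{Discussion}

Inequality~\eqref{eq:point} says that a cell of side $\sqrt t$ contributes at most $\polylog(n)/(nt)$ to the risk, whatever the target. The tails decide only how many cells must be counted before the remaining mass is negligible. The proof of Theorem~\ref{thm:lower} shows that each of these cells can cost order $1/(nt)$. This accounts for the difference between the polynomial and exponential regimes. We have not optimized the logarithmic factors, and we do not determine the minimax sampling rate under polynomial tails.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

Fix $t$ and $x$, and write $p,\hat p,s,\hat s$ for the values of $p_t,\hat p_t,s_t,\hat s_t$ at $x$. Put $M=(2\pi t)^{-d/2}$. Then $\rho_n=M\ell/n$ lies in $[M/n,\,M/e]$.

\medskip\noindent\textbf{Step 1: Deterministic bounds.}
The vector $\nabla\hat p/\hat p$ is the average of the vectors $(X^{(i)}-x)/t$ with weights $w_i=\varphi_t(x-X^{(i)})/(n\hat p)$. By Jensen's inequality,
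\begin{equation}\label{eq:jensen}
\exp\Bigl(\frac t2\Bigl\|\frac{\nabla\hat p}{\hat p}\Bigr\|^2\Bigr)\leqslant\sum_{i=1}^n w_i\,e^{\|x-X^{(i)}\|^2/(2t)}=\frac M{\hat p}.
\end{equation}
That is, $t\|\nabla\hat p\|^2\leqslant2\hat p^{\,2}\log(M/\hat p)$. Since $\log(M/\rho_n)\leqslant\ell$ and $u\log(M/u)$ increases on $(0,M/e]$,
\begin{equation}\label{eq:det}
t\|\hat s\|^2\leqslant2\ell,\qquad t\|\nabla\hat p\|^2\,\one\{\hat p<\rho_n\}\leqslant2\ell\rho_n\,\hat p.
\end{equation}

\noindent\textbf{Step 2: The pointwise bound.}
We have $\varphi_t^2\leqslant M\varphi_t$, and $ve^{-v/2}\leqslant1$ gives $t\|\nabla\varphi_t\|^2\leqslant M\varphi_t$. As $\hat p$ and $\nabla\hat p$ are means of $n$ independent terms and $M/n\leqslant\rho_n$,
\begin{equation}\label{eq:var}
\E(\hat p-p)^2\leqslant\frac{Mp}n\leqslant\rho_np,\qquad t\,\E\|\nabla\hat p-\nabla p\|^2\leqslant\rho_np.
\end{equation}
Identity~\eqref{eq:identity} holds because $ps=\nabla p$ and $\hat p\hat s=\nabla\hat p-\nabla\hat p\,\one\{\hat p<\rho_n\}$. Applying~\eqref{eq:det}, \eqref{eq:var} and $\E\hat p=p$ to its three terms gives
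\[
t\,p^2\,\E\|\hat s-s\|^2\leqslant3\bigl(\rho_np+2\ell\rho_np+2\ell\rho_np\bigr)\leqslant15\,\ell\rho_np.
\]
Dividing by $p>0$ proves~\eqref{eq:point}.

\medskip\noindent\textbf{Step 3: Integration.}
Let $B$ be the closed ball of radius $R+2\sqrt{t\ell}$ about the origin. By~\eqref{eq:point}, its contribution to $t\risk_t$ is at most
\[
15\,\ell\rho_n\operatorname{Vol}(B)\lesssim\frac{\ell^2}n\Bigl(\frac{R^d}{t^{d/2}}+\ell^{d/2}\Bigr).
\]
By~\eqref{eq:det} and~\eqref{eq:tweedie}, we always have $t\|\hat s-s\|^2\leqslant4\ell+2\,\E[\|Z\|^2\mid X_t=x]$. If $X_t\notin B$, then $\|X_0\|>R$ or $\|Z\|>2\sqrt\ell$, and the latter means $e^{\|Z\|^2/4}>n$. Since $X_0$ and $Z$ are independent, the complement of $B$ contributes at most
\[
\E\bigl[(4\ell+2\|Z\|^2)\one\{X_t\notin B\}\bigr]
\leqslant(4\ell+2d)\,\Prob(\|X_0\|>R)+\frac1n\,\E\bigl[(4\ell+2\|Z\|^2)e^{\|Z\|^2/4}\bigr].
\]
The last term is $\lesssim\ell/n$. This proves~\eqref{eq:global}.\qed

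\subsection{Proof of Theorems~\ref{thm:poly} and~\ref{thm:exp}}\label{app:rates}

Insert~\eqref{eq:tails} into~\eqref{eq:global}. The choice $R=(nt^{d/2}/\ell)^{1/(d+q)}$ gives~\eqref{eq:poly}, and $R=(2\ell/c_1)^{1/\gamma}$ gives~\eqref{eq:exp}. Bound~\eqref{eq:main} follows because $n^{-1}\lesssim(nt^{d/2})^{-\kappa}$ for $t\lesssim n^{2/q}$. The integrated bounds follow by integrating~\eqref{eq:poly} and~\eqref{eq:exp}, since $\log(T/t_0)\lesssim\ell\,t_0^{-a}$ in the stated range for every fixed $a>0$.\qed

\subsection{Proof of Theorems~\ref{thm:polysample} and~\ref{thm:expsample}}

We use two classical facts about the equation $\rmd Y_u=b_u(Y_u)\rmd u+\rmd W_u$ on $[0,T-t_0]$.
\begin{itemize}
\item \emph{Time reversal}~\cite{HP}. If $X$ is a Brownian motion with initial law $\mu$, then $(X_{T-u})$ is a weak solution with $b_u=\nabla\log(\mu*\varphi_{T-u})$.
\item \emph{Girsanov's theorem}~\cite[Chapters~4 and~7]{LS}. For a bounded measurable drift $b'$ and any initial law there is a weak solution, and its law $Q$ is unique. If $P$ is the law of a solution with drift $b$, the same initial law and $\E_P\int\|b_u(Y_u)\|^2\rmd u<\infty$, then $\KL(P\|Q)=\frac12\E_P\int\|(b_u-b'_u)(Y_u)\|^2\rmd u$.
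\end{itemize}

\noindent\textbf{Early stopping bias.}
For any density $f$ and any $R>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l2}
\TV(p_0,f)=\int(p_0-f)_+\lesssim R^{d/2}\|p_0-f\|_{L^2}+\Prob(\|X_0\|>R).
\end{equation}
Under Assumption~\ref{a:poly}, optimizing over $R$ yields
\begin{equation}\label{eq:l2poly}
\TV(p_0,f)\lesssim\|p_0-f\|_{L^2}^{2q/(d+2q)}.
\end{equation}
For $\beta\leqslant2$ and $v\geqslant0$ we have $1-e^{-v}\leqslant v^{\beta/2}$, so $\|p_0-p_{t_0}\|_{L^2}\leqslant Lt_0^{\beta/2}$ by Plancherel's theorem. The polynomial bias bound follows from~\eqref{eq:l2poly}. The exponential one follows from~\eqref{eq:l2} with $R^\gamma=(\beta/c_1)\log(1/t_0)$.

\medskip\noindent\textbf{Initialization error.}
By convexity and Pinsker's inequality, every probability measure $\mu$ satisfies
\begin{equation}\label{eq:init}
\TV(\mu*\varphi_T,\varphi_T)\leqslant\frac1{2\sqrt T}\int\|y\|\,\mu(\rmd y).
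\end{equation}
Starting~\eqref{eq:sde} from $\mu*\varphi_T$ therefore changes the output law by at most this amount. In both tail regimes $\E\|X_0\|\lesssim1$, by~\eqref{eq:tails} and $q>1$.

\medskip\noindent\textbf{The thresholded score.}
On $[t_0,T]$ the drift $\hat s_t$ is bounded by~\eqref{eq:det}, and $\E\|s_t(X_t)\|^2\leqslant d/t$ by~\eqref{eq:tweedie}. We may thus compare the reversed forward process with~\eqref{eq:sde} started from $p_T$. Girsanov's theorem, the inequalities of Pinsker and Jensen, and~\eqref{eq:init} give
\[
\E\TV\bigl(p_0,\law(\hat Y_{T-t_0})\bigr)\lesssim\TV(p_0,p_{t_0})+\Bigl(\int_{t_0}^T\risk_t\,\rmd t\Bigr)^{1/2}+T^{-1/2}.
\]
In Theorem~\ref{thm:polysample}(i), the quantities $t_0^{\beta q/(d+2q)}$, $(nt_0^{d/2})^{-\kappa/2}$ and $T^{-1/2}$ all equal $n^{-2\beta q/D}$. In Theorem~\ref{thm:expsample}, the quantities $t_0^{\beta/2}$, $(nt_0^{d/2})^{-1/2}$ and $T^{-1/2}$ all equal $n^{-\beta/(2\beta+d)}$. Both claims now follow from the bias bounds and Theorems~\ref{thm:poly} and~\ref{thm:exp}.

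\medskip\noindent\textbf{The unthresholded score.}
Condition on the data. The Jacobian of $\nabla\log\hat p_t$ is $-I_d/t$ plus $t^{-2}$ times a weighted covariance matrix of the data points. It is bounded for $t\geqslant t_0$, so the equation has a unique solution. By time reversal with $\mu$ the empirical measure, the solution started from $\hat p_T$ ends with law $\hat p_{t_0}$. Integrating~\eqref{eq:var} in $x$ gives $\E\|p_0-\hat p_{t_0}\|_{L^2}^2\lesssim t_0^\beta+n^{-1}t_0^{-d/2}$. Hence, by~\eqref{eq:l2poly}, Jensen's inequality and~\eqref{eq:init},
\[
\E\TV\bigl(p_0,\law(\hat Y_{T-t_0})\bigr)\lesssim\bigl(t_0^\beta+n^{-1}t_0^{-d/2}\bigr)^{q/(d+2q)}+T^{-1/2}.
\]
Since $(2\beta+d)(d+2q)=D-2\beta d$, this proves Theorem~\ref{thm:polysample}(ii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $h=\sqrt t$. In both time ranges $h\lesssim1$ and $nh^d\gtrsim1$. Take $R=K(nh^d)^{1/(d+q)}$ in case (i) and $R=K$ in case (ii), with a constant $K$ large enough that $R\geqslant\max(1,h)$. In both cases,
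\begin{equation}\label{eq:range}
R^{d+q}\lesssim nh^d,\qquad R^{-q}\lesssim nh^{d+2\beta};
\end{equation}
the second inequality is the assumed lower bound on $t$, rearranged. It suffices to show that $\risk_t^*\gtrsim(R/h)^d/(nt)$.

\medskip\noindent\textbf{Hypothesis construction.}
Fix a smooth, compactly supported probability density $\phi$ that equals a constant $a\in(0,1)$ on $[1,2]^d$. Fix a smooth function $\psi\neq0$ supported in $(-\frac12,\frac12)^d$, with $|\psi|\leqslant a/2$, such that $\psi(u)$ is odd in $u_1$ and nonnegative for $u_1>0$. Inside $Q=[R,2R]^d$ choose $m=\lfloor R/h\rfloor^d$ non-overlapping cubes $Q_j$ with side $h$ and centers $x_j$. Put $\lambda=R^{-d-q}$ and $\epsilon=\min\{1,(n\lambda h^d)^{-1/2}\}$, so that $\lambda\epsilon^2h^d\asymp1/n$ by~\eqref{eq:range}. For $\theta\in\{\pm1\}^m$ and a constant $\eta\in(0,\frac12]$, define
\[
p^\theta=(1-\eta R^{-q})\,g+\eta\lambda\bigl[\phi(\cdot/R)+\epsilon S^\theta\bigr],\qquad
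S^\theta(x)=\sum_{j=1}^m\theta_j\,\psi\Bigl(\frac{x-x_j}h\Bigr).
\]
This is a probability density, and $p^\theta\geqslant\eta\lambda a/2$ on $Q$.

\medskip\noindent\textbf{Verification of constraints.}
The bracket is bounded and supported where $\|x\|\lesssim R$. On that set the upper bound in the tail assumption is $\gtrsim\lambda$. The bumps have disjoint supports, so $|S^\theta|_k^2\lesssim R^dh^{-2k}$ for $k=0$ and $k=\lceil\beta\rceil$. H\"older's inequality in the Fourier domain extends this to $k=\beta$. By~\eqref{eq:range},
\[
\lambda^2\,|\phi(\cdot/R)+\epsilon S^\theta|_\beta^2\lesssim\lambda^2R^{d-2\beta}+\frac{R^{-q}}{nh^{d+2\beta}}\lesssim1.
\]
Since $g$ satisfies the assumptions with strictly smaller constants, we can fix $\eta$ so small that every $p^\theta$ lies in $\mathcal H$.

\medskip\noindent\textbf{Separation of scores.}
Let $f^\theta=p^\theta*\varphi_t$ and $s^\theta=\nabla\log f^\theta$. We have $f^\theta\asymp\lambda$ on $Q$. The lower bound holds because $p^\theta\gtrsim\lambda$ on $Q$ and $R\geqslant h$. For the upper bound, note that $\varphi_t(y)\lesssim h^q\|y\|^{-d-q}$, so for $\|x\|\geqslant R$,
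\[
g*\varphi_t(x)\leqslant\sup_{\|y\|\geqslant R/2}g(y)+\sup_{\|y\|\geqslant R/2}\varphi_t(y)\lesssim\lambda.
\]
Let $\theta$ and $\theta'$ differ only in coordinate $j$. Then
\[
(f^\theta-f^{\theta'})(x_j+hu)=\pm2\eta\lambda\epsilon\,(\psi*\varphi_1)(u).
\]
Pairing each point with its reflection in the first coordinate shows that $(\psi*\varphi_1)(u)$ is zero for $u_1=0$ and positive for $u_1>0$. Thus $|\log(f^\theta/f^{\theta'})|$ vanishes on the middle section $u_1=0$ of $Q_j$ and is $\gtrsim\epsilon$ on its face $u_1=\frac12$. The Cauchy--Schwarz inequality along the segments joining them gives
\begin{equation}\label{eq:sep}
\lambda\int_{Q_j}\|s^\theta-s^{\theta'}\|^2\,\rmd x\gtrsim\lambda\epsilon^2h^{d-2}\asymp\frac1{nt}.
\end{equation}

\noindent\textbf{Assouad argument.}
For the same pair,
\[
\KL(p^\theta\|p^{\theta'})\leqslant\int_{Q_j}\frac{(p^\theta-p^{\theta'})^2}{p^{\theta'}}\,\rmd x\leqslant2a\eta\lambda\epsilon^2h^d\leqslant\frac1n.
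\]
By Pinsker's inequality, the two laws of the sample are within $2^{-1/2}$ in total variation. For any estimator $\tilde s$, integrating against the minimum of these laws gives
\[
\E_\theta\int_{Q_j}\|\tilde s-s^\theta\|^2+\E_{\theta'}\int_{Q_j}\|\tilde s-s^{\theta'}\|^2\geqslant\frac{1-2^{-1/2}}2\int_{Q_j}\|s^\theta-s^{\theta'}\|^2.
\]
Multiply by $\lambda$, average over $\theta$ and sum over $j$. By~\eqref{eq:sep} and $f^\theta\gtrsim\lambda$ on $Q$,
\[
\max_\theta\risk_t(\tilde s,p^\theta)\gtrsim\frac m{nt}\asymp\frac{(R/h)^d}{nt},
\]
which is the required bound.\qed

\end{document}
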